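# Surplus dimensions in similarity factorization destroy interpretability long before they overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative factorizations of similarity matrices are used to find the dimensions behind neural, behavioral, and artificial representations. The number of dimensions is usually chosen by held-out prediction, on the premise that too many dimensions will fit noise, but it is not known how many are too many. Here we answer this question for Similarity-Based Representation Factorization (SRF) with $n$ items, about $d$ noisy similarities per item, and an observed diagonal. Counting parameters suggests that trouble begins at rank $r\approx d$. We prove that there are two thresholds, and that neither is $d$. The least-squares fit absorbs a vanishing fraction of the noise if and only if $\min(r,n)=o(d^{3/2})$, so no rank overfits once many more than $n^{5/3}$ similarities are observed. The dimensions themselves are lost at rank $d^{1/2}$, up to logarithmic factors. Between the thresholds, every best fit predicts unseen similarities with vanishing error, while each of its dimensions is asymptotically orthogonal to each true dimension.

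## 1 Introduction

A common way to study a representation is to measure similarities between stimuli and explain them with a few interpretable dimensions. Symmetric non-negative matrix factorization does this by writing the similarities as $WW^\top$ with $W\ge0$ (Ding et al., 2005; Kuang et al., 2012). SRF (Mahner et al., 2026) adapts it to empirical data. It fits only the observed entries, always includes the diagonal, and selects the rank by cross-validation on a deliberately thinned training set. Algorithms for the masked problem have also been developed for community detection (Liu et al., 2026).

Existing theory says little about this fit when the rank is too large. Mahner et al. give a lower bound on the factor error under rank misspecification, and they show that noise-free held-out entries are determined by sufficiently many training entries. Neither result bounds the harm done by surplus dimensions from above. Generalization bounds for matrix completion require a rank well below the number of observations per row, or an explicit norm constraint (Srebro and Shraibman, 2005; Foygel and Srebro, 2011). Other guarantees rely on a particular optimization trajectory (Ma and Fattahi, 2024). Sign and semidefinite constraints can replace explicit regularization for suitable designs (Meinshausen, 2013; Slawski and Hein, 2013; Slawski et al., 2015). However, Slawski et al. also show that the semidefinite constraint removes only half of the noise when a zero matrix is observed entry by entry. Uniqueness theorems for non-negative factorization concern exact data at the true rank (Donoho and Stodden, 2003; Huang et al., 2014).

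This gap matters because SRF is validated through its predictions but used for its dimensions. If the two fail at different ranks, accurate prediction says little about the dimensions.

Here we locate both failures. We find the exact order of the rank at which SRF overfits, and we determine the absorbed fraction of noise up to logarithmic factors from rank $\sqrt d\log n$ onward. We then show that the dimensions fail at a polynomially smaller rank.

## 2 Results

Let $S=W^*W^{*\top}$ be a similarity matrix on $n$ items with a fixed number $r^*$ of non-negative dimensions. Each pair is observed with probability $p=d/n$ and with independent noise, and the diagonal is observed exactly (see Methods for the assumptions). With data $Y$ and observation mask $M$, the SRF objective is

$$\mathcal L(X)=\|M\odot(Y-X)\|_F^2,\qquad X=WW^\top,\quad W\in\mathbb R_{\ge0}^{n\times r}.\tag{1}$$

We call $W$ *admissible* if $\mathcal L(WW^\top)\le\mathcal L(S)$. This includes every global minimizer, and also the output of any algorithm that fits the training data as well as the truth does. Throughout, $r\ge r^*$ may depend on $n$, and

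$$q=\min(r,n),\qquad L=\log n,\qquad \Phi=\bigl(\max(q,d)/d^{3/2}\bigr)^{2/5}.$$

Note that $\Phi\to0$ exactly when $q=o(d^{3/2})$. The number $\eta\in(0,1)$ is an arbitrary fixed failure probability.

### 2.1 Overfitting begins at rank $d^{3/2}$

We measure overfitting by the fraction of the noise that the best fit absorbs,

$$F_r=1-\inf_W\mathcal L(WW^\top)/\mathcal L(S).$$

**Theorem 1 (Absorbed noise).**

(a) *With high probability $F_r\le C\Phi$. Moreover, $F_r\to0$ in probability if and only if $q=o(d^{3/2})$.*

(b) *Suppose $r\ge L\sqrt d$, and let $g=\min\{q^{1/2}d^{1/4},\,(qn)^{1/3},\,d\}$. With probability at least $1-\eta$,*

$$c\,g/d\le F_r\le CL^4\,g/d.$$

Thus some rank overfits if and only if $d=O(n^{2/3})$, that is, if and only if $O(n^{5/3})$ similarities are observed. For a complete matrix, arbitrarily many dimensions absorb only a fraction $n^{-1/3}$ of the noise, up to logarithms.

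The exponent has a simple heuristic explanation. A dimension fits noise by loading heavily on a small *head* of items, and lightly on those partners whose observed similarity to the head is too high. To fit a constant fraction of the noise, each head needs about $n/r$ items and hence $nd/r$ partners. The diagonal limits head loadings to about $d^{1/4}$, so partner loadings must be about $d^{-1/4}$. Since loadings cannot cancel, the $r$ dimensions create total similarity $r(nd^{3/4}/r)^2$. The data supply only $O(n^2)$, which forces $r\gtrsim d^{3/2}$.

This explanation uses both non-negativity and the diagonal, and both are needed.

**Proposition 1.** *Suppose that either the constraint $W\ge0$ or the diagonal terms are removed from (1). Then, for $r\ge d$, we have $F_r\ge c$ with probability at least $1-\eta$.*

### 2.2 The same threshold governs held-out prediction

True similarities lie in $[0,1]$. We clip predictions at $2$ and define

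$$\mathrm{Err}(W)=n^{-2}\sum_{i\ne j}\bigl(\min\{(WW^\top)_{ij},2\}-S_{ij}\bigr)^2.$$

If $p$ is bounded away from one, the expected validation error on unobserved pairs is the noise variance plus $O(\mathrm{Err})$.

**Theorem 2 (Generalization).** *With probability at least $1-\eta$, every admissible $W$ satisfies $\mathrm{Err}(W)\le C\Phi$. Conversely, if $q/d^{3/2}$ is bounded away from zero, then with probability at least $1-\eta$ some admissible $W$ has $\mathrm{Err}(W)\ge c$.*

### 2.3 The dimensions are lost at rank $d^{1/2}$

Call $Q\in\mathbb R_{\ge0}^{r^*\times r}$ a *splitting* if its rows are unit vectors with disjoint supports. The columns of $W^*Q$ are then rescaled copies of the true dimensions, so their interpretation is unchanged.

**Theorem 3 (Recovery and loss of dimensions).**

(a) *Suppose $r\le\sqrt d/L^3$ and (A4) holds. With high probability, every admissible $W$ satisfies $\|W-W^*Q\|_F^2=o(n)$ for some splitting $Q$.*

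(b) *Suppose $r\ge L\sqrt d$. With probability at least $1-\eta$, every global minimizer satisfies $\|W-W^*Q\|_F^2\ge cn$ for every $Q$ with orthonormal rows. This remains true if (1) is minimized subject to a cap $X_{ij}\le b$, for any $b\ge2$.*

(c) *Suppose $r\ge L^{25}\sqrt d$ and $q=o(d^{3/2})$. With high probability, every nonzero column $v$ of every global minimizer of (1) has only $o(n)$ entries above $d^{-1/4}$, and*

$$\|v\|_1=o(\sqrt n)\,\|v\|_2,$$

*uniformly over columns and minimizers. In particular, the cosine between $v$ and each true dimension tends to zero.*

Part (c) rules out the natural picture in which the true dimensions survive and the extra ones model noise. No true dimension survives. Yet by Theorem 2, the same embedding predicts unseen similarities with vanishing error.

## 3 Discussion

Surplus dimensions act in three stages. Below rank $d^{1/2}$ they duplicate the true dimensions. Between $d^{1/2}$ and $d^{3/2}$ they replace them with sparse fragments that add up to the correct similarities. Only from $d^{3/2}$ onward do they absorb a constant fraction of the noise.

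These results give a quantitative reading of the restricted hold-out scheme of Mahner et al. With many more than $n^{5/3}$ training entries, the clipped validation curve converges to the noise floor uniformly over all $r\ge r^*$. The minimum of that curve may still select a good rank, but it must do so through vanishing differences. A low validation error alone does not certify the dimensions.

Our results have three limitations. First, they are asymptotic, and the logarithmic powers are far too large to give numerical guidance. Second, Theorem 3(b,c) concerns global minimizers, which a local solver need not reach. Third, the solver of Mahner et al. adds to (1) a constraint that keeps predictions within the range of the data. A cap $X_{ij}\le b$ is a max-norm constraint, and it gives $F_r\le Cb/\sqrt d$ at every rank (see Supplementary Information A.1). The overfitting lower bounds and Theorem 3(c) therefore concern the uncapped objective. Theorem 3(a,b) applies to both objectives, so the cap does not move the threshold at which the dimensions are lost.

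## 4 Methods

### 4.1 Model

We let $n\to\infty$ under the following assumptions.

- **(A1)** $W^*\in\mathbb R_{\ge0}^{n\times r^*}$ with $r^*$ fixed. Its rows have Euclidean norm at most one, and each column has sum at least $\mu n$ for a fixed $\mu>0$.
- **(A2)** $M$ is symmetric with $M_{ii}=1$. The entries $M_{ij}$, $i<j$, are independent Bernoulli$(p)$ variables, and $d=np\ge L^{30}$. The case $p=1$ is allowed.
- **(A3)** $Y$ is symmetric with $Y_{ii}=S_{ii}$ and $Y_{ij}=S_{ij}+\xi_{ij}$ for $i<j$. The $\xi_{ij}$ are independent of each other and of $M$. They have a fixed centered sub-Gaussian law with variance $\sigma^2>0$.
- **(A4)** For each $k\le r^*$ and $\delta>0$, the fraction of rows of $W^*$ within distance $\delta$ of the $k$th unit vector is bounded away from zero for large $n$.

Assumption (A4) is used only in Theorem 3(a). The Dirichlet embeddings simulated by Mahner et al. satisfy (A1) and (A4) almost surely for large $n$.

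### 4.2 Notation

Positive constants $c,C$ depend only on $r^*$, $\mu$, $\eta$, the noise law, and any lower bound on $q/d^{3/2}$ that is assumed. All statements are for large $n$, and "with high probability" means with probability tending to one.

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|P\|_M=\|M\odot P\|_F$. The columns of $W$ are $v_a$ and its rows are $w_i$. We set

$$A=M\odot(Y-S),\qquad \Delta=X-S,\qquad t=\operatorname{tr}X/n.$$

The improvement of $X$ over the truth is

$$\Gamma(X)=\mathcal L(S)-\mathcal L(X)=2\langle A,\Delta\rangle-\|\Delta\|_M^2.\tag{2}$$

### 4.3 Standard tools

We use the following published results.

- **(T1)** Consider a symmetric $n\times n$ matrix with independent centered entries bounded by $b$, whose variances sum to at most $s^2$ in each row. Its norm is at most $C(s+b\sqrt L)$ with high probability (Bandeira and van Handel, 2016).
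- **(T2)** The expected supremum of a centered sum of independent processes is at most twice that of the sum with independent random signs $\epsilon_i$ inserted. Also, $\mathbb E\sup_x\sum_i\epsilon_i\phi_i(x_i)\le\lambda\,\mathbb E\sup_x\sum_i\epsilon_ix_i$ for $\lambda$-Lipschitz functions $\phi_i$ (Ledoux and Talagrand, 1991).
- **(T3)** For $0<\gamma\le1$, any $2n$ vectors of norm at most one can be mapped to dimension $CL/\gamma^2$ while changing inner products and squared norms by at most $\gamma/8$ (Johnson and Lindenstrauss, 1984).
- **(T4)** For positive semidefinite $P,P'$, we have $\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_*$ (Powers and Størmer, 1970).

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Ding, C., He, X. and Simon, H. D. (2005). On the equivalence of nonnegative matrix factorization and spectral clustering. *SDM*.

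Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*.

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms* 27.

Foygel, R. and Srebro, N. (2011). Concentration-based guarantees for low-rank matrix reconstruction. *COLT*.

Friedman, J., Kahn, J. and Szemerédi, E. (1989). On the second eigenvalue in random regular graphs. *STOC*.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.

Huang, K., Sidiropoulos, N. D. and Swami, A. (2014). Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.

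Krivelevich, M. and Sudakov, B. (2003). The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12.

Kuang, D., Ding, C. and Park, H. (2012). Symmetric nonnegative matrix factorization for graph clustering. *SDM*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, A., Gu, R. and Zhang, R.-J. (2026). Masked symmetric nonnegative matrix factorization for community detection in incomplete networks. arXiv:2606.11981.

Ma, J. and Fattahi, S. (2024). Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.

Mahner, F. P. et al. (2026). Similarity-based representation factorization for revealing interpretable dimensions in representational data. arXiv:2605.26921.

Meinshausen, N. (2013). Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Stat.* 7.

Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Commun. Math. Phys.* 16.

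Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models. *Electron. J. Stat.* 7.

Slawski, M., Li, P. and Hein, M. (2015). Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. arXiv:1504.06305.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*.

Wu, L., Wang, D. and Liu, Q. (2019). Splitting steepest descent for growing neural architectures. *NeurIPS*.

# Supplementary Information

## A Noise absorbed by non-negative dimensions

### A.1 Preliminary bounds

**Lemma 1 (Typical data).** *With high probability:*

(i) *$\|A\|\le C\sqrt d$ and $\|M-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d$, and every row of $M$ has at most $2d$ ones.*

(ii) *For fixed $\delta>0$, every set $K$ of at least $\delta n$ items has $\|A_{KK}\|_F^2\ge c\delta^2nd$.*

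*Proof.* Truncating the noise at $\pm L$ changes no entry with high probability, and it shifts each mean by at most $Ce^{-cL^2}$. Part (i) then follows from (T1) and Chernoff's bound.

For (ii), the number of observed pairs in $K$ with $|\xi_{ij}|\ge\sigma/2$ is binomial with mean at least $c\delta^2nd$. It falls below half its mean with probability at most $e^{-c\delta^2nd}=o(2^{-n})$. ∎

We work on this event from now on. It gives $\mathcal L(S)=\|A\|_F^2\asymp nd$, and each row of $A$ has squared norm at most $Cd$. It also gives $|\langle A,P\rangle|\le C\sqrt d\operatorname{tr}P$ for $P\succeq0$. By (2), this proves the bound $F_r\le Cb/\sqrt d$ under a cap $b\ge1$.

**Lemma 2 (Admissible fits).** *Let $W$ be admissible, and put $z=1+2\langle A,\Delta\rangle/n$. For a constant $C_0\ge1$, we have $1\le z\le C_0d$ and $\Gamma(X)+\|\Delta\|_M^2\le nz$. Moreover,*

$$\sum_iX_{ii}^2\le2nz,\qquad \sum_a\|v_a\|_1^2=\mathbf 1^\top X\mathbf 1\le C_0n^2.\tag{3}$$

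*Proof.* By (2), $\Gamma(X)+\|\Delta\|_M^2=n(z-1)$. Admissibility gives $\|\Delta\|_M^2\le2\|A\|_F\|\Delta\|_M$, so $z\le Cd$. Since the diagonal is observed, $\sum_iX_{ii}^2\le2n+2\|\Delta\|_M^2\le2nz$. Hence $t\le\sqrt{2z}\le C\sqrt d$. Finally, $\|X\|_M\le C\sqrt{nd}$, and so

$$p\,\mathbf 1^\top X\mathbf 1\le\langle M,X\rangle+C\sqrt d\,nt\le\sqrt{2nd}\,\|X\|_M+Cnd\le Cnd.\qquad∎$$

### A.2 A bound for a single dimension

The next lemma refines the operator norm bound for sparse vectors. Its decomposition into level sets follows Friedman et al. (1989) and Feige and Ofek (2005).

Let $N$ be symmetric with zero diagonal and independent entries above the diagonal. Suppose that, for a constant $\kappa$,

$$\mathbb Ee^{\theta N_{ij}}\le e^{\kappa p\theta^2}\quad(0\le\theta\le2),\qquad \mathbb Ee^{(N_{ij})_+}\le1+\kappa p.$$

These conditions hold for $A$, for the off-diagonal part of $M-p\mathbf 1\mathbf 1^\top$, and for the off-diagonal part of $M$ with independent random signs.

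**Lemma 3 (Quadratic form).** *With probability at least $1-2n^{-3}$, every $v\ge0$ satisfies*

$$v^\top Nv\le C\min\Bigl\{d^{1/4}\|v\|_4\sqrt{\|v\|_1\|v\|_2},\ L\|v\|_\infty\|v\|_1\Bigr\}+C\,\mathcal E(v),$$

*where $\mathcal E(v)=L^2\sqrt p\,\|v\|_1\|v\|_2+L\|v\|_2^2$.*

*Proof.* We first show that all sets $H\subseteq K$ of sizes $1\le h\le k$ satisfy

$$\mathbf 1_H^\top N\mathbf 1_K\le C\bigl[k\log(1+dh/k)+hL+kL\sqrt{ph}\bigr].\tag{4}$$

Fix $H$ and $k$. The variables $Z_0=\mathbf 1_H^\top N\mathbf 1_H$ and $Z_j=\sum_{i\in H}N_{ij}$, for $j\notin H$, are independent. Let $\theta=\min\{1,(ph)^{-1/2}\}$. For $\tau\ge0$ and every $K\supseteq H$ of size $k$,

$$\theta\,\mathbf 1_H^\top N\mathbf 1_K\le k\tau+U,\qquad U=\theta Z_0+\sum_{j\notin H}(\theta Z_j-\tau)_+.$$

We have $\log\mathbb Ee^{\theta Z_0}\le2\kappa h$. For the other terms we use $e^{(x-\tau)_+}\le1+e^{-\tau}(e^{x_+}-1)$ and distinguish two cases.

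- If $ph\le1$, then $\mathbb Ee^{(Z_j)_+}-1\le(1+\kappa p)^h-1\le Cph$. Take $\tau=\log(1+dh/k)$, so that $dhe^{-\tau}\le k\tau$.
- If $ph>1$, then $\mathbb Ee^{(\theta Z_j)_+}-1\le\mathbb Ee^{\theta Z_j}\le e^\kappa$. Take $\tau=L$.

In both cases $\log\mathbb Ee^U\le C(h+k\tau)$. Thus $U\le C(h+k\tau)+5hL$ except with probability $n^{-5h}$. A union bound over $H$ and $k$ proves (4).

Now let $K_s=\{i:v_i>s\}$ and $\nu(s)=|K_s|$. Then

$$v^\top Nv=2\iint_{s>s'>0}\mathbf 1_{K_s}^\top N\mathbf 1_{K_{s'}}\,ds\,ds'.$$

We apply (4) with $h=\nu(s)$ and $k=\nu(s')$. The second term of (4) integrates to $CL\|v\|_2^2$. The third contributes at most $CL^2\sqrt p\|v\|_1\|v\|_2$, because $\int\nu=\|v\|_1$ and

$$\int\sqrt{\nu(s)}\,ds\le\int_0^{\|v\|_2}\min\{\sqrt n,\|v\|_2/s\}\,ds\le CL\|v\|_2.$$

The first term is at most $\nu(s')\log(1+d)$ and vanishes for $s\ge\|v\|_\infty$. It therefore contributes at most $CL\|v\|_\infty\|v\|_1$.

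Alternatively, use $\nu(s)\le\|v\|_4^4/s^4$ and $\int_0^\infty\log(1+x/s^4)\,ds=Cx^{1/4}$. The first term then contributes at most $Cd^{1/4}\|v\|_4\int\nu^{3/4}$. We have $\nu(s)\le\min\{\|v\|_1/s,\|v\|_2^2/s^2\}$. Splitting the integral at $s=\|v\|_2^2/\|v\|_1$ gives $\int\nu^{3/4}\le6\sqrt{\|v\|_1\|v\|_2}$. ∎

### A.3 Summing over dimensions

For $1\le z\le C_0d$, let $\mathcal X(z)$ be the deterministic set of matrices $WW^\top$ that satisfy (3), where $W\in\mathbb R_{\ge0}^{n\times r}$.

**Lemma 4.** *On the event of Lemma 3, every $X\in\mathcal X(z)$ satisfies*

$$\sum_a\|v_a\|_4^2\le\sqrt{2qnz},\qquad \sum_a\mathcal E(v_a)\le CL^2n\sqrt{dt},\tag{5}$$

$$\langle N,X\rangle\le Cn\bigl[(\Phi d)^{5/8}z^{3/8}+(\Phi d)^{3/4}z^{1/4}\bigr].\tag{6}$$

*Proof.* Since $\sum_a\|v_a\|_4^4\le\sum_iX_{ii}^2$, Cauchy–Schwarz gives $\sum_a\|v_a\|_4^2\le\sqrt{2rnz}$. The same sum is also at most $\sum_a\|v_a\|_2^2=nt\le n\sqrt{2z}$. This proves the first bound in (5). The second follows from Cauchy–Schwarz and $t\le C\sqrt d$.

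By Hölder's inequality,

$$\sum_a\|v_a\|_4\sqrt{\|v_a\|_1\|v_a\|_2}\le(2qnz)^{1/4}(C_0n^2)^{1/4}(nt)^{1/4}\le Cnq^{1/4}z^{3/8}.$$

Now sum Lemma 3 over the columns. Then (6) follows from $(qd)^{1/4}\le(\Phi d)^{5/8}$ and $L^2\sqrt d\le d^{3/5}\le(\Phi d)^{3/4}$. ∎

**Proof of the upper bound in Theorem 1(a).** Apply (6) to $N=A$ and an admissible $W$. The term $|\langle A,S\rangle|\le Cn\sqrt d$ is absorbed by the right side of (6). We obtain $z\le C[(\Phi d)^{5/8}z^{3/8}+(\Phi d)^{3/4}z^{1/4}]$, and hence

$$z\le C\Phi d.\tag{7}$$

Since $\Gamma(X)\le nz$, it follows that $F_r\le C\Phi$. ∎

**Proof of the upper bound in Theorem 2.** We may assume $\Phi\le1$, because $\mathrm{Err}\le4$. By (7), all admissible fits lie in $\mathcal X=\mathcal X(\min\{C\Phi d,C_0d\})$. The functions $\phi_{ij}(x)=(\min\{x,2\}-S_{ij})^2$ are $4$-Lipschitz on $[0,\infty)$. By (T2) and (6),

$$\mathbb E\sup_{X\in\mathcal X}\sum_{i<j}(p-M_{ij})\phi_{ij}(X_{ij})\le8\,\mathbb E\sup_{X\in\mathcal X}\sum_{i<j}\epsilon_{ij}M_{ij}X_{ij}\le C\Phi nd.$$

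The exceptional event of Lemma 3 contributes only $O(n^2\cdot n^{-3})$ here.

The supremum on the left is non-negative because $S\in\mathcal X$, so Markov's inequality applies. Since $\phi_{ij}(X_{ij})\le\Delta_{ij}^2$, with probability at least $1-\eta$ every admissible $W$ satisfies

$$pn^2\,\mathrm{Err}(W)\le\|\Delta\|_M^2+C\Phi nd\le C\Phi nd.\qquad∎$$

## B From observed errors to errors in the embedding

### B.1 Errors cannot hide in the unobserved entries

The following lemma is a uniform version of the max-norm bounds of Srebro et al. (2010) and Foygel and Srebro (2011). We include a direct proof.

**Lemma 5.** *With high probability, the following holds for every set $I$ of items. If $P$ is a symmetric matrix indexed by $I$, with $P_{ij}=\langle x_i,y_j\rangle$ for vectors of norm at most one, then*

$$p\|P\|_F^2\le C\|P\|_M^2+CL^3|I|.$$

*Proof.* Let $\gamma\in[1/n,1]$ be a power of two. Apply (T3) and round all coordinates to multiples of $n^{-4}$. This gives vectors $x_i',y_j'$ with $|\langle x_i',y_j'\rangle-P_{ij}|\le\gamma/4$. The set

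$$T=\{i<j:|\langle x_i',y_j'\rangle|\ge3\gamma/4\}$$

contains all pairs with $|P_{ij}|\ge\gamma$, and only pairs with $|P_{ij}|\ge\gamma/2$. For given $|I|$ and $\gamma$, there are at most $\exp(C|I|L^2/\gamma^2)$ possible sets $T$.

A binomial variable with mean $m$ is below $m/2-x$ with probability at most $e^{-x}$. By a union bound, with high probability all these sets satisfy

$$p|T|\le2\sum_{(i,j)\in T}M_{ij}+C|I|L^2/\gamma^2.$$

Multiply by $\gamma^2$ and sum over the $O(L)$ values of $\gamma$. The diagonal and the entries smaller than $2/n$ contribute at most $C|I|$ to $\|P\|_F^2$. ∎

**Lemma 6 (Embedding error).** *With high probability, for every admissible $W$ there is a $Q\in\mathbb R^{r^*\times r}$ with orthonormal rows such that*

$$\|W-W^*Q\|_F^2\le CL^2n\sqrt{qz/d}.$$

*Consequently, $t\le2+CL^2\sqrt{qz/d}$.*

*Proof.* Let $I_0=\{i:X_{ii}<2\}$, and let $I_\ell=\{i:2^\ell\le X_{ii}<2^{\ell+1}\}$ for $\ell\ge1$. Only $O(L)$ of these sets are nonempty. Let $\Delta^{(\ell)}$ be the principal block of $\Delta$ on $I_\ell$.

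Since $\Delta_{ij}=\langle(w_i,w_i^*),(w_j,-w_j^*)\rangle$, Lemma 5 applies to $2^{-\ell-2}\Delta^{(\ell)}$. Together with (3), this gives

$$p\sum_\ell\|\Delta^{(\ell)}\|_F^2\le C\|\Delta\|_M^2+CL^3\sum_\ell4^\ell|I_\ell|\le CL^3nz.$$

Each block has rank at most $2q$. By Cauchy–Schwarz,

$$\sum_\ell\|\Delta^{(\ell)}\|_*\le CL^2n\sqrt{qz/d}.$$

For matrices $U,V$ of equal size, minimizing over orthogonal $O$ gives

$$\min_O\|U-VO\|_F^2=\|U\|_F^2+\|V\|_F^2-2\|(VV^\top)^{1/2}(UU^\top)^{1/2}\|_*.$$

The nuclear norm dominates the trace, so by (T4) this is at most $\|UU^\top-VV^\top\|_*$. Apply this to the rows of $W$ and $W^*$ in $I_0$, after padding $W^*$ with zero columns. We obtain a $Q$ whose squared error on $I_0$ is at most $\|\Delta^{(0)}\|_*$.

For $i\notin I_0$, we have $\|w_i-w_i^*Q\|_2^2\le3X_{ii}\le6\Delta_{ii}$. These terms sum to at most $6\sum_{\ell\ge1}\|\Delta^{(\ell)}\|_*$. ∎

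### B.2 Proof of the upper bound in Theorem 1(b)

We show that, with high probability, every admissible $W$ has

$$z\le CL^4g.\tag{8}$$

If $g=d$, this follows from Lemma 2. Otherwise let $h=\lfloor ng/(qd)\rfloor$, which is zero when $r\ge n$. Let $B$ be the union, over all columns, of the positions of their $h$ largest entries. Then $|B|\le ng/d$. The rows and columns indexed by $B$ contribute at most

$$C\sqrt{|B|d}\,\|\Delta\|_M\le Cn\sqrt{gz}$$

to $\langle A,\Delta\rangle$.

Let $u_a$ be $v_a$ with its entries in $B$ set to zero. Then $\|u_a\|_\infty\le(h+1)^{-1/4}\|v_a\|_4$. Since $g$ equals either $q^{1/2}d^{1/4}$ or $(qn)^{1/3}$,

$$qn/(h+1)\le\min\{qn,\,q^2d/g\}\le g^3.$$

By (3) and (5), it follows that $\sum_a\|u_a\|_\infty\|u_a\|_1\le Cng^{3/4}z^{1/4}$. Applying Lemma 3 to each $u_a$ yields

$$z\le C\bigl[\sqrt{gz}+Lg^{3/4}z^{1/4}+L^2\sqrt{d(1+t)}\bigr].$$

By Lemma 6, the last term is at most $CL^2\sqrt d+CL^3(qdz)^{1/4}$. Since $q\ge\sqrt d$, we have $qd\le g^3$ and $\sqrt d\le g$. Thus

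$$z\le C\bigl[\sqrt{gz}+L^3g^{3/4}z^{1/4}+L^2g\bigr],$$

which proves (8). ∎

## C Factorizations that absorb noise

### C.1 Fragmenting a true dimension

All lower bounds come from one construction. Its columns are modeled on the star-shaped eigenvectors of sparse random graphs (Krivelevich and Sudakov, 2003).

Let $w$ be the first column of $W^*$, and let $J$ contain the $\lceil n/2\rceil$ items with the largest entries of $w$. Then $\sum_{j\in J}w_j\ge\mu n/2$, where in this section $w_j$ denotes an entry of $w$. Choose disjoint heads $H_1,\dots,H_R$ of size $h$ outside $J$. Put $\rho=ph$ and $\lambda=\min(\rho,1)$, and assume $R\lambda\ge1$.

For $j\in J$, define

$$Z_{aj}=\sum_{i\in H_a}A_{ij},\qquad \pi=\mathbb P(Z_{aj}>0),\qquad \zeta_{aj}=\pi^{-1}\mathbf 1\{Z_{aj}>0\}-1.$$

Let $f_a$ have entries $w_j\zeta_{aj}$ on $J$ and zero elsewhere. For $\alpha,\beta>0$ and $\chi\in\{0,1\}$, set

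$$v_a=R^{-1/2}(\chi w+\beta f_a)+\alpha\mathbf 1_{H_a},\qquad a=1,\dots,R.$$

If $\chi=1$, these columns replace $w$ in $W^*$, and they are non-negative when $\beta\le1$. If $\chi=0$, they are appended to $W^*$. Let $X$ be the resulting similarity matrix.

**Lemma 7.** *With probability at least $1-\eta$,*

$$\frac{\Gamma(X)}n\ge c\,\alpha\beta\sqrt{R(1+\rho)}-C\Bigl[1+\frac{\alpha^2\beta^2\rho}{\lambda^2}+\frac{\beta^4(1+d/R)}{\lambda^2}+\frac{\alpha^4Rh(1+\rho)}n+\chi\alpha^2\rho+\frac{\chi\beta^2d}{R\lambda}\Bigr].$$

*Proof.* The $Z_{aj}$ are i.i.d. and centered, with $\mathbb EZ^2=\sigma^2\rho$ and $\mathbb EZ^4\le C\rho(1+\rho)$. Hölder's inequality gives

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge c\rho/\sqrt{1+\rho},\qquad \pi\ge(\mathbb EZ_+)^2/\mathbb EZ^2\ge c\lambda.$$

Also $\pi\le\lambda$. Hence

$$\mathbb E\zeta=0,\qquad \mathbb E\zeta^2\le C/\lambda,\qquad |\zeta|\le C/\lambda,\qquad \mathbb EZ\zeta\ge c\sqrt{1+\rho}.$$

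Write $H=\bigcup_aH_a$ and $f=\sum_af_a$. Then $\Delta=\Delta_1+\Delta_2+\Delta_3+\chi(\Delta_4+\Delta_5)$, where

$$\Delta_1=\frac{\alpha\beta}{\sqrt R}\sum_a(\mathbf 1_{H_a}f_a^\top+f_a\mathbf 1_{H_a}^\top),\qquad \Delta_2=\frac{\beta^2}R\sum_af_af_a^\top,\qquad \Delta_3=\alpha^2\sum_a\mathbf 1_{H_a}\mathbf 1_{H_a}^\top,$$

$$\Delta_4=\frac\alpha{\sqrt R}(\mathbf 1_Hw^\top+w\mathbf 1_H^\top),\qquad \Delta_5=\frac\beta R(wf^\top+fw^\top).$$

*Cost.* We bound each $\|\Delta_k\|_M^2$.

- The bound $|\zeta|\le C/\lambda$ gives $\mathbb E\|\Delta_1\|_M^2\le Cn\alpha^2\beta^2\rho/\lambda^2$.
- For distinct $j,j'\in J$, we have $\mathbb E(\sum_a\zeta_{aj}\zeta_{aj'})^2\le CR/\lambda^2$, and $M_{jj'}$ is independent of this sum. Also $\mathbb E(\sum_a\zeta_{aj}^2)^2\le CR^2/\lambda^2$. Thus $\mathbb E\|\Delta_2\|_M^2\le Cn\beta^4(1+d/R)/\lambda^2$.
- Counting entries gives $\mathbb E\|\Delta_3\|_M^2\le\alpha^4Rh(1+\rho)$.
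- The row bound in Lemma 1 gives $\|\Delta_4\|_M^2\le8n\alpha^2\rho$ and $\|\Delta_5\|_M^2\le8\beta^2d\|f\|_2^2/R^2$. Here $\mathbb E\|f\|_2^2\le CnR/\lambda$.

*Gain.* We have

$$\langle A,\Delta_1\rangle=2\alpha\beta R^{-1/2}\sum_{a,j}w_jZ_{aj}\zeta_{aj}.$$

The sum has independent terms, mean at least $cRn\sqrt{1+\rho}$, and variance at most $CRn\rho/\lambda^2$. By Chebyshev's inequality, $\langle A,\Delta_1\rangle\ge c\alpha\beta n\sqrt{R(1+\rho)}$ with high probability.

*Remaining terms.* For $k=2,3,4$, the matrix $\Delta_k$ does not depend on the noise in its own support. Conditionally on $M$ and $\Delta_k$, the variable $\langle A,\Delta_k\rangle$ is therefore centered with variance at most $2\sigma^2\|\Delta_k\|_M^2$. With high probability its magnitude is at most $n+\|\Delta_k\|_M^2$. Finally, the bound on $\|A\|$ gives

$$|\langle A,\Delta_5\rangle|\le C\bigl(n+\beta^2d\|f\|_2^2/R^2\bigr).$$

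Insert these bounds into (2) and apply Markov's inequality to the costs. ∎

### C.2 Consequences

Below, $\epsilon>0$ is a sufficiently small constant.

**Proof of the lower bounds in Theorem 1.** Set

$$R=\lfloor\min(q,d^{3/2})/4\rfloor,\qquad \rho_0=d^{1/4}R^{-1/2},\qquad h=\max\{1,\lfloor\rho_0/p\rfloor\}.$$

Then $\rho_0/2\le\rho=\lambda\le1$, $Rh\le n/2$, and $r^*+R\le r$. Let $g'=\min\{R\rho_0,(Rn)^{1/3}\}$. We have $g'\ge cg$ and $\sqrt d=o(g')$.

Apply Lemma 7 with $\chi=1$, $\beta=\epsilon$, and $\alpha=\epsilon^2g'/\sqrt R$. The gain is at least $c\epsilon^3g'$. The costs are bounded as follows.

- Since $g'\le R\rho_0\le R$, we have $\alpha^2\beta^2/\rho\le2\epsilon^6g'$ and $\alpha^2\rho\le\epsilon^4g'$.
- Since $R\le\min(n,d^{3/2})$, we have $R/\sqrt d\le g'$. Hence $\beta^4/\rho^2\le4\epsilon^4R/\sqrt d\le4\epsilon^4g'$.
- Both terms containing $d/R$ are at most $d/(R\rho^2)\le4\sqrt d=o(g')$.
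- We have $g'^3\le Rn$ and $g'^3\rho_0\le R^3\rho_0^4=Rd$. Hence $g'^3h\le Rn$, and $\alpha^4Rh/n\le\epsilon^8g'$.

Thus $\Gamma(X)\ge cng$, which proves the lower bound in (b).

If $q/d^{3/2}$ is bounded away from zero along a subsequence, then $g\ge cd$ along it, because $qn\ge q^2$. This completes (a). ∎

**Proof of the converse in Theorem 2.** The matrix just constructed has $\Gamma(X)\ge cnd$ and $\|X\|_M\le C\sqrt{nd}$. Hence $(1-\epsilon)X$ is also admissible. For $x\ge0$ and $s\in[0,1]$,

$$|\min\{x,2\}-s|+|\min\{(1-\epsilon)x,2\}-s|\ge\epsilon s/2.$$

To check this, treat $x\le s/2$, $s/2<x<2$, and $x\ge2$ separately. By (A1), $\sum_{i\ne j}S_{ij}^2\ge cn^2$. Therefore one of the two fits has $\mathrm{Err}\ge c$. ∎

**Proof of Proposition 1.** Take $R=\lfloor d/4\rfloor$.

Without the sign constraint, use $\chi=0$, $h=\lfloor1/p\rfloor$, and $\alpha=\beta=\epsilon d^{1/4}$. Lemma 7 gives $\Gamma/n\ge c\epsilon^2d-C(1+\epsilon^4d)$.

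Without the diagonal, use $h=\max\{1,\lfloor1/(8p)\rfloor\}$ and choose heads that contain no observed pair. This can be done greedily. When $h>1$, at least $n/4$ items outside $J$ remain at each step, and their degrees are below $2d$. The choice depends only on the mask outside $J$, so the proof of Lemma 7 applies conditionally on that part of the mask. Now $\Delta_3$ does not enter the loss, and the $\alpha^4$ term disappears. Taking $\chi=\beta=1$ and $\alpha=\epsilon\sqrt d$ gives $\Gamma/n\ge c\epsilon d-C(1+\epsilon^2d)$. ∎

## D Recovery and loss of the dimensions

### D.1 Proof of Theorem 3(a)

We first show that $z\le CrL$. By (3), the entries of an admissible $W$ are at most $n$. Rounding them to multiples of $n^{-6}$ changes $X$ by at most $2n^{-3}$ in Frobenius norm, and it leaves at most $e^{CnrL}$ candidates.

Conditionally on $M$, a sub-Gaussian union bound gives $\langle A,\Delta\rangle\le C\sqrt{nrL}\,\|\Delta\|_M$ for all candidates, with high probability. Hence $z\le C+C\sqrt{rLz}$, as claimed. Lemma 6 now gives a $Q$ with orthonormal rows and

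$$\|W-W^*Q\|_F^2\le CL^{5/2}nr/\sqrt d=o(n).$$

It remains to replace $Q$ by a splitting. Fix $k$ and $\delta$. By (A4), some item $i$ has $w_i^*$ within $\delta$ of the $k$th unit vector and $\|w_i-w_i^*Q\|_2\le\delta$. The $k$th row of $Q$ is then within $2\delta$ of the non-negative vector $w_i$.

It follows that $\|Q-Q_+\|_F=o(1)$, so distinct rows of $Q_+$ have inner products $o(1)$. Keep only the largest entry in each column of $Q_+$. The squared mass removed is at most the sum of these inner products. Normalizing the rows gives a splitting within $o(1)$ of $Q$. ∎

### D.2 Proof of Theorem 3(b)

Apply Lemma 7 with $R=\lfloor L\sqrt d/2\rfloor$, $h=\lfloor n/(2R)\rfloor$, $\chi=1$, and $\alpha=\beta=\epsilon$. Then $\rho\asymp\sqrt d/L$ and $\lambda=1$. The gain is at least $c\epsilon^2\sqrt d$, and all costs are $O(\sqrt d/L)$.

Since $|\zeta|\le C$, the diagonal of the constructed matrix is at most $1+C\epsilon\le2$. The matrix is therefore feasible under every cap $b\ge2$. Thus every global minimizer, with or without the cap, has

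$$cn\sqrt d\le\Gamma(X)\le2\|A\|\,\|\Delta\|_*,$$

and so $\|\Delta\|_*\ge cn$. If $Q$ has orthonormal rows and $x=\|W-W^*Q\|_F$, then $\|\Delta\|_*\le2x\sqrt n+x^2$. Hence $x^2\ge cn$. ∎

### D.3 Proof of Theorem 3(c)

Let $W$ be a global minimizer, and let $G=M\odot(Y-X)=A-M\odot\Delta$ be its residual. Replacing $X$ by $X+P$ lowers the loss by

$$2\langle G,P\rangle-\|P\|_M^2.\tag{9}$$

We show that a dense column could profitably be split in two at the expense of a small column. A similar splitting move is used to grow neural networks (Wu et al., 2019). Fix $\delta\in(0,1)$.

**Every large set of items carries residual noise.** For every $K$ with $|K|\ge\delta n$, there is a vector $u$ with entries $\pm1$ on $K$ and zero elsewhere such that

$$u^\top Gu\ge c_\delta n\sqrt d.\tag{10}$$

To see this, we use Gaussian rounding (Goemans and Williamson, 1995). Let $u$ be the sign pattern of a centered Gaussian vector with correlation matrix $\Sigma=I+A_{KK}/\|A\|$. Then $\mathbb Euu^\top=\frac2\pi\arcsin\Sigma$ entrywise. We have $x\arcsin x\ge x^2$, $|\frac2\pi\arcsin x|\le|x|$, and $\|\Sigma\|_F\le2\sqrt n$. Therefore

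$$\mathbb E\,u^\top Gu\ge\frac2\pi\frac{\|A_{KK}\|_F^2}{\|A\|}-2\sqrt n\,\|\Delta\|_M\ge c\delta^2n\sqrt d-2n\sqrt z.$$

By (7), $z=o(d)$, which proves (10).

**Two columns are cheap to remove.** Stationarity under rescaling row $i$ of $W$ gives $\sum_jG_{ij}X_{ij}=0$. By Cauchy–Schwarz,

$$X_{ii}^2\le\sum_jM_{ij}X_{ij}^2\le\sum_jM_{ij}Y_{ij}^2\le Cd.$$

Stationarity under rescaling a column $y$ gives $y^\top Gy=0$.

Let $y$ be either of the two columns of smallest norm, and put $x=y\odot y$. Then $\|x\|_\infty\le C\sqrt d$ and $\|x\|_1\le2nt/r$. By Lemma 6, (8), and $qg\le r^{3/2}d^{1/4}$,

$$\gamma:=\frac{t\sqrt d}r\le\frac{2\sqrt d}r+CL^4\Bigl(\frac{\sqrt d}r\Bigr)^{1/4}=o(L^{-2}).$$

Apply Lemma 3 to the centered mask, and use $\|x\|_2^2\le\|x\|_\infty\|x\|_1$. This gives

$$\|yy^\top\|_M^2=x^\top Mx\le CL^2\bigl(p\|x\|_1^2+\|x\|_\infty\|x\|_1\bigr)\le CL^2n(\gamma^2+\gamma)=o(n).\tag{11}$$

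**No column is large on many items.** Fix $0<\theta\le c_\delta/4$ and put $s^2=\theta/\sqrt d$. Suppose that a column $v$ has $v_i\ge s$ on a set $K$ of at least $\delta n$ items. Take $u$ from (10), and take a column $y$ other than $v$ that satisfies (11).

Replace the two columns $v$ and $y$ by $(v+su)/\sqrt2$ and $(v-su)/\sqrt2$. Both new columns are non-negative, and $X$ changes by $P=s^2uu^\top-yy^\top$. Since $\|uu^\top\|_M^2\le2nd$, the decrease (9) is at least

$$2\theta c_\delta n-4\theta^2n-o(n)>0.$$

This contradicts minimality. Hence every column has fewer than $\delta n$ entries of size at least $\sqrt\theta\,d^{-1/4}$. Taking $\theta\le1$ proves the first assertion.

**No column is small and spread out.** Suppose that a nonzero column has $\|v\|_1\ge2\sqrt{\delta n}\,\|v\|_2$, and let

$$K=\{i:v_i\ge\sqrt{\delta/n}\,\|v\|_2\}.$$

The entries outside $K$ contribute at most $\sqrt{\delta n}\,\|v\|_2$ to $\|v\|_1$. By Cauchy–Schwarz, $|K|\ge\delta n$. Take $u$ from (10).

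For small $s>0$, both perturbations $v\pm su$ are feasible. Average (9) over the two signs, divide by $s^2$, and let $s\to0$. Minimality gives

$$2c_\delta n\sqrt d\le2u^\top Gu\le\|uv^\top+vu^\top\|_M^2\le8d\|v\|_2^2.$$

Thus $v_i^2\ge\delta c_\delta/(4\sqrt d)$ on $K$. This contradicts the previous step with $\theta=\delta c_\delta/4$.

Since $\delta$ was arbitrary, $\|v\|_1=o(\sqrt n)\|v\|_2$. Finally, a true dimension $w$ has entries at most one and $\|w\|_2\ge\mu\sqrt n$. Its cosine with $v$ is therefore at most $\|v\|_1/(\mu\sqrt n\,\|v\|_2)=o(1)$. ∎
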